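# THE PRICE OF FROZEN WEIGHTS: OPTIMAL ROUND COMPLEXITY OF FEDERATED LEARNING WHEN NO CLIENT FITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning uses local training to save communication rounds. In the *no-client-fits* regime, a client can train only a fraction $\rho$ of the parameters in each round. We determine how much of the saving survives, up to logarithmic factors, for high-dimensional convex objectives and every fixed $\rho\in(0,1)$. On smooth objectives, none of it does: $\tilde\Omega(\varepsilon^{-1/2})$ rounds are needed even with identical data, $\rho=0.99$, and adaptively chosen trainable subspaces. On nonsmooth objectives, local training still reduces the rounds from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and this is optimal. If local computation and upload are unlimited, the optimal rates become $\varepsilon^{-1/3}$ and $\varepsilon^{-2/3}$. All lower bounds hold for arbitrary randomized algorithms.

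## 1 INTRODUCTION

If all clients have the same data and one of them can train the whole model, federated learning (FL) needs a single round. The classical theory therefore attributes communication cost to data heterogeneity (Arjevani & Shamir, 2015) or to gradient noise (Woodworth et al., 2021).

SpaRFL (Anonymous, 2027) draws attention to a third obstacle. In its accounting a trainable parameter costs seven times as much memory as a frozen one, so every client may be able to store a model that none can train. SpaRFL keeps a dense model on the server and lets each client train a sparse+low-rank view of it. Its analysis assumes that the clients' tangent spaces collectively cover the gradient, and it guarantees convergence only to a neighborhood.

Coverage is easy to arrange, since about $1/\rho$ subspaces span the parameter space. The server can then run dense gradient descent at one step per round. This leaves the question that decides whether local steps are worth taking: *How many rounds can local training save when every client must keep part of the model frozen?*

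**Contributions.** (1) We prove that freezing any constant fraction of the parameters removes all but a logarithmic benefit of local training on smooth objectives. (2) We give an algorithm, SubProx, that needs $O(1/(\rho\varepsilon))$ rounds on nonsmooth objectives with arbitrary heterogeneity, and we prove a matching lower bound in $\varepsilon$. It has no error floor and needs no coverage assumption. (3) We determine the round complexity under unlimited local work. That lower bound also covers sparse+low-rank updates whose support and factors are all trained.

## 2 RELATED WORK

**Partial-Model Training.** Shulgin & Richtárik (2023) characterize the bias of independent subnetwork training on quadratics. Recent methods train random subspaces or subsets of layers (He et al., 2026; Zhu et al., 2026; Dabaja & El-Azouzi, 2026). These works analyze particular algorithms. The closest lower bound we know is that of Chen et al. (2017). It concerns a fixed partition of the coordinates and algorithms obeying a linear-span condition. Our server may choose overlapping subspaces in any basis, at random and anew in each round.

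**Round Complexity with Full Models.** For unrelated client objectives and span-type algorithms, Arjevani & Shamir (2015) obtain the rates $\varepsilon^{-1/2}$ (smooth) and $\varepsilon^{-1}$ (nonsmooth). The latter is attained through Moreau envelopes, which require optimizing the full model locally. For identical data, the lower bound of Woodworth et al. (2021) weakens polynomially as the gradient noise shrinks. Ours depends on the oracle error only through a logarithm.

**Parallel Convex Optimization.** Without local training, nonsmooth problems in high dimension need about $\varepsilon^{-2}$ rounds (Nemirovski, 1994; Bubeck et al., 2019). Faster rates depend on the dimension $d$: randomized smoothing gives $d^{1/4}/\varepsilon$ (Duchi et al., 2012), and accelerating over small balls gives $d^{1/3}\varepsilon^{-2/3}$ (Bubeck et al., 2019; Carmon et al., 2023). Our upper bounds build on both ideas and remove the dimension. Appendix C adapts Nemirovski's function and the "wall" of Bubeck et al. Appendix A uses Gaussian conditioning as in Simchowitz et al. (2018), and the classical link between Chebyshev polynomials and non-backtracking paths (Sodin, 2007).

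## 3 SUBPROX

### 3.1 PROBLEM FORMULATION

The dense objective is $\Phi=\sum_i q_iF_i$ on $\mathbb R^d$, where $q$ is a probability vector. Each $F_i$ is convex, $1$-Lipschitz and $\beta$-smooth, with $\beta\in[1,\infty]$. The case $\beta=\infty$ is the nonsmooth case. We assume that $\Phi$ has a minimizer in the unit ball. An algorithm *succeeds* if, on every instance, it outputs $\hat x$ with $\Phi(\hat x)-\min\Phi\le\varepsilon$ with probability at least $2/3$. We take $\varepsilon\le1/2$ and express all rates through

$$r\triangleq\max\{\varepsilon,\sqrt{\varepsilon/\beta}\}.\tag{1}$$

This is the size of a random perturbation that costs about $\varepsilon$ in loss.

**Rounds.** Let $k=\rho d$ be the number of trainable parameters. In each round the server issues any number of *jobs*. A job consists of a client $i$ and an affine subspace $\mathcal A$ of dimension at most $k$, whose offset represents the frozen weights. The job knows the entire history. It adaptively evaluates $F_i$ and its full subgradient at points of $\mathcal A$, and reports everything to the server. Jobs in the same round do not communicate. All other computation is free.

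This covers sparse masks, layer subsets, low-rank adapters with one factor frozen, and training in a sparse+low-rank tangent space.

**Local Work.** We consider two regimes.

- Under *bounded work*, the server fixes the number of evaluations of each job, with at most $Q$ in total. Evaluations have precision $\tau\in(0,1]$. That is, for each evaluation index, client and point $x$, the instance fixes an answer with gradient error at most $\tau$ and value error at most $\tau(1+\|x\|)$.
- Under *unlimited work*, a job learns exact values and subgradients on all of $\mathcal A$.

### 3.2 THE ALGORITHM

Each job perturbs the frozen weights and then solves a proximal problem, as in FedProx (Li et al., 2020), inside a random subspace.

> **Algorithm 1: SubProx**
>
> **Input:** rounds $T$, jobs per round $M$, local steps $E$. Set $\sigma=\varepsilon/4$ and $\eta=\rho\sigma/128$.
>
> In each round, Nesterov's method on the unit ball proposes a point $x$. Each job independently does the following.
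> 1. Draw $i\sim q$, a uniformly random rank-$k$ orthogonal projection $P$, and $\xi\sim N(0,I/d)$.
> 2. Freeze $w=x+\sigma\xi$ and set $y_1=0$.
> 3. For $j=1,\dots,E$, evaluate a subgradient $g_j$ of $F_i$ at $w+y_j$, and set $y_{j+1}=(1-1/j)\,y_j-(\eta/j)Pg_j$.
> 4. Return $\bar g=E^{-1}\sum_jg_j$.
>
> The server uses the mean of the returned vectors as its gradient at $x$.

**Client State.** The only trained quantity is $y_j$, which has $k$ degrees of freedom. The subspace comes from shared randomness. The $g_j$ can be streamed to the server without being stored.

**Convergence Perspective.** A proximal step in a subspace smooths the objective only along that subspace. A Gaussian perturbation smooths all directions, but with a constant that grows like $\sqrt d$. Lemma B.1 shows that the two together give dimension-free smoothness. The perturbation leaves only a few directions of high curvature, and the random subspace removes those.

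## 4 RESULTS

Below, $c$ and $C$ denote positive absolute constants. Table 1 summarizes the results.

**Table 1:** Optimal number of rounds for fixed $\rho\in(0,1)$ and large $d$, up to logarithmic factors. The bold rows are new.

| Setting | Smooth ($\beta=1$) | Nonsmooth |
|---|---|---|
| No local training | $\varepsilon^{-1/2}$ | $\varepsilon^{-2}$ |
| **No client fits, bounded work** | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| **No client fits, unlimited work** | $\varepsilon^{-1/3}$ | $\varepsilon^{-2/3}$ |
| Some client fits, identical data | $1$ | $1$ |

**Theorem 4.1 (Lower bound under bounded work).** *Let $\rho<1$ and $d\ge(Q/((1-\rho)\tau\varepsilon))^C$. Even if all $F_i$ are equal, every successful algorithm uses*

$$T\ \ge\ \frac{c\,(1-\rho)^2}{r\,\log(Q/(\tau\varepsilon))}-1$$

*rounds.*

The proof also gives $\tilde\Omega(\sqrt\kappa)$ rounds for quadratics of condition number $\kappa$ (Proposition A.3).

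**Theorem 4.2 (Matching upper bound).** *For every $d$, every $k\ge1$ and arbitrary $F_i$, there is a successful algorithm with*

$$T=O\big(\min\{\sqrt{\beta/\varepsilon},\ 1/(\rho\varepsilon)\}\big)$$

*rounds, in which $Q$ and $1/\tau$ are polynomial in $1/(\rho\varepsilon)$ and independent of $d$. The second rate is attained by Algorithm 1.*

For fixed $\rho$, the complexity is therefore $\tilde\Theta(1/r)$. These are the rates of Arjevani & Shamir for unrelated data. Freezing one percent of the model thus costs as many rounds as worst-case heterogeneity, and the two obstacles together cost no more, up to constants and logarithms.

**Theorem 4.3 (Unlimited work).**

*(a) If $k\ge C\log(1/(\rho\varepsilon))$, then $\tilde O(\rho^{-1/3}r^{-2/3})$ rounds suffice, with $\mathrm{poly}(1/(\rho\varepsilon))$ jobs.*

*(b) Suppose at most $M$ jobs are issued in total, and $d\ge(\log(3M)/((1-\rho)\varepsilon))^C$. Then $c((1-\rho)/r)^{2/3}-1$ rounds are necessary, even if all $F_i$ are equal.*

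*(c) Let $d=n^2$, and let $\rho$ be below an absolute constant. Let $\Sigma$ consist of the $n\times n$ matrices $S+AB$, where $S$ has at most $\rho n^2$ nonzero entries and $AB$ has rank at most $\rho n$. Then (b) remains true when jobs may also use any set $\mathcal A=x_0+\Sigma$.*

Part (c) applies to the parameterization of SpaRFL with any projection rule, local optimizer and aggregation rule.

**Limitations and Future Work.** The results concern convex objectives in high dimension, and their dependence on $\rho$ is not tight. Theorem 4.1 needs $\tau>0$. It also does not cover jointly trained factors, for which we prove only the weaker bound of Theorem 4.3(c). The upper bounds assume that clients hold the frozen dense weights and can use a general random subspace. The algorithm of Theorem 4.3(a) establishes a rate but is not practical.

## 5 CONCLUSION

Round complexity changes abruptly between training the whole model and training any fixed fraction of it. Collective coverage does not close this gap, because the lower bounds allow the subspaces to span the parameter space many times over. With bounded work, local steps give a quadratic worst-case saving on nonsmooth objectives and at most a logarithmic one on smooth objectives.

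# SUPPLEMENTARY MATERIAL

## A LOWER BOUND UNDER BOUNDED WORK

The solution of a random linear system is spread over a long chain of Chebyshev vectors. Each job is blind to a constant fraction of the matrix, so its correlation with new chain vectors decays geometrically. We show that the span of all queries then advances only logarithmically many steps along the chain per round.

### A.1 Chebyshev vectors of a Gaussian matrix

Let $N$ be an integer above a large absolute constant, and let $\tau_0\in(0,1]$. Put

$$L=N^2,\qquad\Lambda=QN/\tau_0,\qquad J=\lceil C_1(1-\rho)^{-2}\log\Lambda\rceil,\qquad D=d+Q+1,$$

and assume $d\ge(\Lambda/(1-\rho))^{C_1}$. A quantity is *negligible* if it is at most $\Lambda^{-C}$, where $C$ can be made arbitrarily large by increasing $C_1$. We write $\approx$ for equality up to a negligible error. Multiplication by a fixed polynomial in $\Lambda$ preserves negligibility.

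A *GOE matrix* here is symmetric of order at most $D$, with independent $N(0,1/D)$ entries above the diagonal and $N(0,2/D)$ entries on it. Its law is orthogonally invariant, and $\Pr(\|X\|\ge2+t)\le2e^{-Dt^2/4}$ (Davidson & Szarek, 2001).

Define $U_{-1}=0$, $U_0=1$ and $U_{l+1}(t)=tU_l(t)-U_{l-1}(t)$. By induction, if $w_{-1}=w_0=0$ and $w_{j+1}=Xw_j-w_{j-1}+o_j$, then

$$w_j=\sum_{0\le i<j}U_{j-1-i}(X)\,o_i.\tag{2}$$

We have $|U_l(t)|\le(l+1)\exp\big(l\sqrt{(|t|-2)_+}\big)$. Together with the tail bound, this gives

$$\mathbb E\max_{l\le2L}\|U_l(X)\|^4=O(L^4).\tag{3}$$

**Lemma A.1 (Orthogonality and decay).** *Let $X$ be a GOE matrix of order $m\ge D-Q-2$. Let $u,u'$ be fixed unit vectors, and let $l,l'\le L$.*

*(a) $\mathbb E\,\big|\langle U_l(X)u,U_{l'}(X)u'\rangle-\mathbf 1\{l=l'\}\langle u,u'\rangle\big|$ is negligible.*

*(b) Let $Z$ be a fixed subspace with $\dim Z\ge(1-\rho)D/2$. Let $p$ be a function of the restriction of $X$ to $Z^\perp$, with $\|p\|\le2$. If $l\ge J$, then $\mathbb E|\langle p,U_l(X)u\rangle|$ is negligible.*

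*Proof.* First let $u=e_{i_0}$ be a basis vector. Define $s_{-1}=0$ and

$$s_l=\sum X_{i_0i_1}X_{i_1i_2}\cdots X_{i_{l-1}i_l}\,e_{i_l},$$

where the sum is over paths with $i_0,\dots,i_l$ distinct. The monomials are orthogonal, so $\mathbb E\|s_l\|^2\le1$. Multiplying by $X$ appends a vertex $j$, and there are three cases.

- A new vertex $j$ gives $s_{l+1}$.
- The choice $j=i_{l-1}$ gives $\frac{m-l}{D}s_{l-1}$, plus a sum of orthogonal terms with a factor $X_{i_{l-1}i_l}^2-1/D$. This sum has mean squared norm at most $m^lD^{-(l-1)}\cdot2D^{-2}\le2/D$.
- Each other choice $j=i_a$ gives monomials in $l+1$ distinct entries, each occurring at most twice. For each $a$, their sum has mean squared norm at most $4/D$.

Thus $Xs_l-s_{l+1}-s_{l-1}$ is negligible in mean square. By (2), (3) and Cauchy–Schwarz,

$$\mathbb E\|U_l(X)u-s_l\|\approx0\qquad(l\le2L).\tag{4}$$

For (a), note that $\langle u,s_l\rangle=0$ when $l\ge1$. Orthogonal invariance and polarization then give $\mathbb E|\langle u',U_l(X)u\rangle|\approx0$ for $1\le l\le2L$. The identity $U_lU_{l'}=\sum_{a=0}^{\min(l,l')}U_{|l-l'|+2a}$ proves (a).

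For (b), split $u$ into its components in $Z$ and $Z^\perp$. We may then assume that $Z$ is a coordinate subspace and $u$ is a basis vector. Let $\mathcal V$ denote the entries of $X$ outside the block $Z\times Z$. These determine $p$.

The conditional mean $\mathbb E[s_l\mid\mathcal V]$ keeps only the paths with no edge in that block. Counting over the disjoint pairs $(i_1,i_2),(i_3,i_4),\dots$ gives

$$\mathbb E\,\big\|\mathbb E[s_l\mid\mathcal V]\big\|^2\le\big(1-(1-\rho)^2/4\big)^{\lfloor l/2\rfloor}.$$

This is negligible for $l\ge J$. By (4), $\langle p,U_l(X)u\rangle$ has a conditional mean that is negligible in $L^1$.

By (2), the derivative of $U_l$ at $X$ in direction $H$ is $\sum_{a<l}U_{l-1-a}(X)HU_a(X)$. The Gaussian Poincaré inequality and (3) therefore bound the expected conditional variance by $O(L^6/D)$, which is negligible. □

### A.2 Progress in one round

Let $W$ be a GOE matrix of order $D$, let $W_0$ be its leading $d\times d$ block, and let $b=e_1$. Let $\xi_t$ consist of the first $d$ coordinates of $We_{d+t}$. Consider an algorithm as in Section 3.1 whose $t$-th evaluation, at a point $x_t$, returns

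$$W_0x_t+\tau_0\|x_t\|\xi_t.\tag{5}$$

The $\xi_t$ are independent Gaussian vectors, independent of $W_0$. Queries at zero carry no information and may be discarded. Put

$$p_t=x_t/\|x_t\|+\tau_0e_{d+t}.$$

The exact product $Wp_t$ determines (5), and we reveal this product to the algorithm. We count a nonzero output $\hat x$ as one more query, made in round $T+1$.

Let $Y_s$ be the span of $b$ and the vectors $p_t$ of rounds $1,\dots,s$, and let $\Pi_s$ project onto $Y_s$. Let $\mathcal F_s$ contain the algorithm's randomness, $Wb$, and all products revealed in those rounds. Finally, put $v_j=U_j(W)b$.

**Lemma A.2 (A round advances at most $J$ steps).** *Let $T\le N$. With probability at least $0.99$, for all $0\le s\le T$ and $0\le j\le L-J$,*

$$\|\Pi_{s+1}v_{j+J}\|^2\le\|\Pi_sv_j\|^2+\text{negligible}.$$

*Proof.* Fix $s$, and write $\Pi=\Pi_s$ and $X=(I-\Pi)W(I-\Pi)$. Given $\mathcal F_s$, the matrix $X$ is GOE on $Y_s^\perp$. To see this, order the queries so that each depends only on earlier answers, and orthonormalize them. By orthogonal invariance, each new direction reveals one row and column of the remaining block and leaves the rest independent.

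The space $O=(I-\Pi)WY_s$ is determined by $\mathcal F_s$ and has dimension at most $Q+2$. Fix an orthonormal basis of it.

For a job of round $s+1$, let $Z$ be the orthogonal complement of $Y_s+\operatorname{span}\mathcal A+\operatorname{span}(e_{d+1},\dots,e_D)$. Then $\dim Z\ge(1-\rho)D/2$. All vectors $p_t$ of this job lie in $Z^\perp$. They are therefore functions of $\mathcal F_s$ and the restriction of $X$ to $Z^\perp$.

Now apply Lemma A.1 to $W$ and, conditionally, to $X$. By Markov's inequality and a union bound over $\mathrm{poly}(\Lambda)$ events, the following hold for all $s$ with probability at least $0.99$:

1. $\|W\|\le3$, and $\|v_j\|^2\approx1$ for $j\le L$.
2. The vectors $U_l(X)u$, for $l\le L$ and $u$ in the basis of $O$, are orthonormal up to negligible errors.
3. $\langle p_t,U_l(X)u\rangle\approx0$ for these $u$, for $J\le l\le L$, and for every $p_t$ of round $s+1$.

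Since $b\in Y_s$, the vectors $w_j=(I-\Pi)v_j$ satisfy the recursion preceding (2), with $o_j=(I-\Pi)W\Pi v_j$. Each $o_j$ lies in $O$ and has norm at most $6$. By (2) and facts 1 and 2,

$$\|\Pi v_j\|^2\approx1-\sum_{i<j}\|o_i\|^2.\tag{6}$$

Split $v_{j+J}=h+z$, where $z=\sum_{i<j}U_{j+J-1-i}(X)o_i$. Using (2), fact 2 and (6),

$$\|h\|^2\approx\|\Pi v_{j+J}\|^2+\sum_{j\le i<j+J}\|o_i\|^2\approx\|\Pi v_j\|^2.$$

The vector $z$ is orthogonal to $Y_s$, and all its polynomials have degree at least $J$. By fact 3, $\langle p_t,z\rangle\approx0$ for each new query.

A unit vector of $Y_{s+1}$ is an element of $Y_s$ plus a combination $\sum_tc_tp_t$ of new queries. Its coordinate $d+t$ equals $\tau_0c_t$, so $|c_t|\le1/\tau_0$. Hence $\|\Pi_{s+1}z\|\approx0$, and $\|\Pi_{s+1}v_{j+J}\|\le\|h\|+\text{negligible}$. □

### A.3 The hard objectives

Put $\alpha=1-1/N$, $A=(\alpha+\alpha^{-1})I-W_0$ and $x^\circ=A^{-1}b/\sqrt N$.

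**Proposition A.3 (Quadratics).** *Suppose $(T+1)J<N$. With probability at least $0.9$,*

$$\tfrac1{2N^2}I\preceq A\preceq5I,\qquad\|x^\circ\|\le1,\qquad|b^\top A^{-1}b-\alpha|\le N^{-4},\qquad\max_t\|\xi_t\|\le2,\tag{7}$$

*and $\|\hat x-x^\circ\|\ge1/5$.*

*Proof.* Since $\alpha+\alpha^{-1}\ge2+N^{-2}$, the bounds on $A$ and $\xi_t$ follow from Gaussian tail bounds. By Lemma A.1(a), we may also assume that $v_0,\dots,v_L$ are orthonormal up to negligible errors, and that their last $Q+1$ coordinates are negligible.

Let $h=\sum_{j<L}\alpha^{j+1}v_j$. The recursion for $U_j$ gives

$$\big((\alpha+\alpha^{-1})I-W\big)h=b+\alpha^{L+1}v_{L-1}-\alpha^Lv_L.$$

Restrict this identity to the first $d$ coordinates and use $\alpha^L\le e^{-N}$. It follows that $\|A^{-1}b-h\|\le N^{-5}$. Since $\sum_j\alpha^{2j+2}\le N/2$, the remaining claims in (7) follow.

For $j\ge1$ we have $\|\Pi_0v_j\|\approx0$. Applying Lemma A.2 $T+1$ times gives $\|\Pi_{T+1}v_j\|\approx0$ for $N\le j\le L$.

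Let $e=N^{-1/2}\sum_{j=N}^{2N-1}v_j$, so that $\|e\|\approx1$. If $\|\hat x\|\le2$, then $\langle\hat x,e\rangle\approx0$. On the other hand, $\langle x^\circ,e\rangle$ is within $O(N^{-5})$ of $N^{-1}\sum_{j=N}^{2N-1}\alpha^{j+1}$, which exceeds $0.22$ for large $N$. Hence $\|\hat x-x^\circ\|\ge1/5$. If $\|\hat x\|>2$, this is immediate. □

*Proof of Theorem 4.1.* Put $a=\max\{\varepsilon,1/\beta\}$, so that $r^2=\varepsilon a$ and $a\ge r$. Take $N=\lfloor1/(50r)\rfloor$. We may assume $N$ is large, since otherwise the theorem is vacuous for small $c$. Define

$$\Psi(x)=x^\top Ax-\frac{2\,b^\top x}{\sqrt N}+\frac\alpha N+2a^2,\qquad F_i=\frac{\sqrt\Psi}5.$$

Under (7), $\Psi(x)=(x-x^\circ)^\top A(x-x^\circ)+a_1^2$ with $a^2\le a_1^2\le3a^2$. So $F_i$ is convex and $1$-Lipschitz, and it is minimized at $x^\circ$. Its Hessian is at most $A/(5\sqrt\Psi)\preceq\beta I$.

We answer an evaluation by substituting (5) for $W_0x$ in the formulas for $F_i$ and $\nabla F_i$. Since $\Psi(x)\ge c(1+\|x\|)^2/N^2$, the relative error in $\Psi$ is $O(N^2\tau_0)$. The gradient error is therefore $O(N^2\tau_0)$, and the value error is $O(N^2\tau_0(1+\|x\|))$. With $\tau_0=c\tau/N^2$, the oracle has precision $\tau$ whenever (7) holds.

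If $\hat x$ is $\varepsilon$-optimal, then

$$(\hat x-x^\circ)^\top A(\hat x-x^\circ)\le10a_1\varepsilon+25\varepsilon^2<43r^2.$$

If $\|\hat x-x^\circ\|\ge1/5$, the left side is at least $1/(50N^2)\ge50r^2$. Thus, when $(T+1)J<N$, the instance is valid and the algorithm fails with probability at least $0.9$. Success therefore requires $(T+1)J\ge N$. □

## B CONVERGENCE ANALYSIS

### B.1 Dimension-free smoothing

Let $f$ be convex and $1$-Lipschitz. With $P$ and $\xi$ as in Algorithm 1, define

$$f_P(w)=\min_{y\in\operatorname{range}P}\Big\{f(w+y)+\frac{\|y\|^2}{2\eta}\Big\},\qquad\tilde f(x)=\mathbb E\,f_P(x+\sigma\xi).$$

**Lemma B.1 (Perturbed subspace envelope).** *Let $\sigma>0$ and $\eta=\rho\sigma/128$. Then $\tilde f$ is convex and $27/(\rho\eta)$-smooth, and $f-\eta/2\le\tilde f\le f+\sigma$.*

*Proof.* Partial minimization and averaging preserve convexity. The two-sided bound follows from $f-\eta/2\le f_P\le f$, Jensen's inequality and $\mathbb E\|\xi\|\le1$. For smoothness, we may mollify $f$ and pass to a uniform limit. So assume that $f$ has a bounded continuous Hessian.

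The minimizing point $z=w+y$ is the unique solution of $w=T_P(z)\triangleq z+\eta P\nabla f(z)$. Write $H=\nabla^2f(z)$. The map $T_P$ is a diffeomorphism with Jacobian determinant $\det(I+\eta PH)\ge1$. Also $\nabla f_P(w)=\nabla f(z)$, so $\nabla^2f_P(w)=\hat H\triangleq H(I+\eta PH)^{-1}$. For a unit vector $e$,

$$e^\top\hat He=\min_{y\in\operatorname{range}P}\big\{(e+y)^\top H(e+y)+\|y\|^2/\eta\big\}.\tag{8}$$

We must bound the expectation of (8). The difficulty is that $z$, and hence $H$, depends on $P$.

*Good pairs.* Let $\mathcal H(z)$ be the span of the eigenvectors of $H$ with eigenvalue above $1/\eta$, and let $m(z)$ be its dimension. Call $(P,z)$ *good* if $\|Pu\|\ge\sqrt\rho\,\|u\|/3$ for all $u\in\mathcal H(z)$. For a good pair, some $y\in\operatorname{range}P$ with $\|y\|\le3/\sqrt\rho$ makes $e+y$ orthogonal to $\mathcal H(z)$. So (8) is at most $25/(\rho\eta)$.

*Bad pairs.* The matrix determinant lemma and $P+ee^\top\preceq2I$ give

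$$(1+\eta\,e^\top\hat He)\det(I+\eta PH)=\det\big(I+\eta(P+ee^\top)H\big)\le\det(I+2\eta H).\tag{9}$$

Next, for every fixed $z$,

$$\Pr_P\big[(P,z)\text{ bad}\big]\,\det(I+2\eta H)\le2e^{-k/32}\det(I+4\eta H).\tag{10}$$

If $m(z)>k/16$, this holds because the ratio of the determinants is at most $(3/5)^{m(z)}\le e^{-k/32}$.

If $m(z)\le k/16$, we may by symmetry fix $P$ and take $\mathcal H(z)$ to be the range of a standard Gaussian $d\times m(z)$ matrix $G$. Except with probability $2e^{-k/32}$, the least singular value of $PG$ is at least $\sqrt k/2$ and $\|G\|\le\frac32\sqrt d$ (Davidson & Szarek, 2001). The pair is then good, which proves (10).

*Change of variables.* Let $\varphi_\sigma$ be the density of $\sigma\xi$. Put $T'(z)=z+4\eta\nabla f(z)$, $t=4\eta/\sigma$ and $\sigma'=\sigma\sqrt{1+t}$. We have $\|T_P(z)-T'(z)\|\le4\eta$ and $td=k/32$. The inequality $\|u+v\|^2\ge\|u\|^2/(1+t)-\|v\|^2/t$ then gives

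$$\varphi_\sigma(T_P(z)-x)\le e^{k/32}\,\varphi_{\sigma'}(T'(z)-x).\tag{11}$$

Substitute $w=T_P(z)$, and apply (9), (11) and (10):

$$\begin{aligned}\mathbb E\big[e^\top\hat He\,\mathbf 1_{\rm bad}\big]&=\mathbb E_P\int\mathbf 1_{\rm bad}\;e^\top\hat He\,\det(I+\eta PH)\,\varphi_\sigma(T_P(z)-x)\,dz\\&\le\frac2\eta\int\det(I+4\eta H)\,\varphi_{\sigma'}(T'(z)-x)\,dz=\frac2\eta.\end{aligned}$$

The last integral equals $1$ because $T'$ is a diffeomorphism with that Jacobian determinant. Adding the good and bad contributions proves the lemma. □

### B.2 Proof of Theorem 4.2

We use the following result of d'Aspremont (2008). Run Nesterov's method on a convex $\tilde\beta$-smooth function over the unit ball, with gradient errors of norm at most $\Delta$. After $T$ steps, its suboptimality is $O(\tilde\beta/T^2+\Delta)$. Applied to $\Phi$ with sampled client gradients, this gives the rate $\sqrt{\beta/\varepsilon}$.

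For the second rate, let $\tilde\Phi=\sum_iq_i\tilde F_i$. By Lemma B.1, it is smooth with $\tilde\beta=27/(\rho\eta)=O(1/(\rho^2\varepsilon))$, and it suffices to minimize it within $\varepsilon/2$. It remains to show that Algorithm 1 estimates $\nabla\tilde\Phi$ within $c\varepsilon$.

Fix a job, write $f=F_i$, and set

$$\ell_j(y)=f(w+y_j)+\langle g_j,y-y_j\rangle+\frac{\|y\|^2}{2\eta}.$$

The iterate $y_{j+1}=-\frac\eta jP(g_1+\dots+g_j)$ minimizes $\ell_1+\dots+\ell_j$ over the range of $P$. By induction, $\sum_j\ell_j(y_{j+1})\le\sum_j\ell_j(y)$ for all $y$ in that range.

Since $\|g_j\|\le2$, we have $\|y_j\|\le2\eta$ and $\|y_{j+1}-y_j\|\le4\eta/j$. Hence $\ell_j(y_j)-\ell_j(y_{j+1})\le16\eta/j$. Also $\ell_j(y_j)\ge f_P(w)$. Therefore

$$\frac1E\sum_j\ell_j(y)\ge f_P(w)-\frac{16\eta(1+\log E)}E.$$

For any $h$, let $y$ attain $f_P(w+h)$, so that $\|y\|\le\eta$. Averaging the subgradient inequalities at the points $w+y_j$ gives

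$$f_P(w+h)\ge f_P(w)+\langle\bar g,h\rangle-\tau\|h\|-\delta,\qquad\delta=3\eta\tau+\frac{16\eta(1+\log E)}E.$$

Take expectations over $(i,P,\xi)$ and compare with the smoothness upper bound for $\tilde\Phi(x+h)$. Optimizing over $h$ yields

$$\|\mathbb E\bar g-\nabla\tilde\Phi(x)\|\le\tau+\sqrt{2\tilde\beta\delta}.$$

This is at most $c\varepsilon/2$ when $\tau$ is a small multiple of $\rho\varepsilon^2$ and $E=\tilde O(1/(\rho\varepsilon^2))$.

The jobs of a round are conditionally independent, and $\|\bar g\|\le2$. By Chebyshev's inequality, $M=O(T/\varepsilon^2)$ jobs keep all $T$ sampling errors below $c\varepsilon/2$ with probability $0.9$. Thus $T=O(\sqrt{\tilde\beta/\varepsilon})=O(1/(\rho\varepsilon))$ rounds suffice. □

## C UNLIMITED LOCAL WORK

### C.1 Proof of Theorem 4.3(a)

Let $\Phi_r(x)=\mathbb E\,\Phi(x+r\xi/2)$ with $\xi\sim N(0,I/d)$. By (1), $\Phi\le\Phi_r\le\Phi+\varepsilon/2$. Put $\lambda=r\sqrt\rho/100$.

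We use the following result of Carmon et al. (2021). A convex $1$-Lipschitz function can be minimized within $\varepsilon/2$, relative to a point at distance at most $1$ from the start, with $\tilde O(\lambda^{-2/3})$ calls to a ball oracle. The oracle minimizes the function plus $\frac\nu2\|\cdot-\bar x\|^2$ over the ball of radius $\lambda$ about $\bar x$, to accuracy $\mathrm{poly}(\lambda\varepsilon)$, where $\nu=O(1/\lambda)$.

We implement each call in one round. The server issues polynomially many jobs, with independent clients $i\sim q$ and independent uniformly random $k$-dimensional subspaces through $\bar x$. It then runs projected stochastic gradient descent on the ball, using a fresh job's report at each step.

At an iterate $\bar x+u$, it draws $y'=u+r\xi/2$. Let $\hat u=u/\|u\|$, or any fixed unit vector if $u=0$, and let $P$ be the fresh job's projection. Except with probability $Ce^{-ck}$,

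$$\|P\hat u\|\ge\sqrt\rho/2,\qquad\|y'\|\ge r/4,\qquad|\langle y',\hat u\rangle|\le r\sqrt\rho/8.$$

In that case $|\langle y',\hat u\rangle|\le\|P\hat u\|\,\|y'\|$. So the range of $P$ contains vectors $y$ with $\|y\|=\|y'\|$ and $\langle y,\hat u\rangle=\langle y',\hat u\rangle$. Choose one uniformly. If there is none, declare failure and, for the analysis, set $y=y'$.

The laws of $y$ and $y'$ are both invariant under orthogonal maps fixing $\hat u$, and the two vectors have the same norm and $\hat u$-component. Hence the laws are equal. The subgradient of $F_i$ at $\bar x+y$ is therefore an unbiased estimate of $\nabla\Phi_r(\bar x+u)$ with norm at most $1$. Unless failure was declared, it appears in the job's report.

Polynomially many steps solve every call to the required accuracy with overall probability $0.9$. The assumption on $k$ makes the total probability of a declared failure at most $0.1$. □

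### C.2 A dictionary of decoys

A job with unlimited work could detect a wall built around secret directions. We instead build a public wall around many directions, only a few of which matter.

**Lemma C.1 (Decoys).** *Let $N,M\ge1$, $t\in(0,1/2)$ and $\Gamma=C/(1-\rho)$. Suppose $d$ exceeds a fixed polynomial in $N$, $1/t$, $\Gamma$ and $\log(3M)$. Then there are unit vectors $a_1,\dots,a_D$, with $D=200(M+1)Nd^2$ and $|\langle a_i,a_{i'}\rangle|\le t/(3N)$ for $i\ne i'$, that have the following property. Let $K=\sqrt N\operatorname{conv}\{\pm a_i\}$. For every set $\mathcal A$ allowed in Theorem 4.3(b) or (c), all but $2d^2$ indices $i$ satisfy*

$$|\langle a_i,x\rangle|\le\Gamma\operatorname{dist}(x,K)+t\qquad\text{for all }x\in\mathcal A.\tag{12}$$

*Proof.* Draw the $a_i$ independently and uniformly from the sphere. The bound on inner products follows from concentration and a union bound.*Subspaces.* Let $P_Z$ project onto a subspace orthogonal to $\operatorname{span}\mathcal A$ of dimension $j=\lceil(1-\rho)d/2\rceil$. The symmetric matrix $B=I-(d/j)P_Z$ has trace zero and norm at most $\Gamma$, and it fixes each $x\in\mathcal A$. Writing $p$ for the point of $K$ nearest to $x$,

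$$|\langle a_i,x\rangle|=|\langle Ba_i,x\rangle|\le\Gamma\|x-p\|+\sqrt N\max_{i'}|\langle Ba_i,a_{i'}\rangle|.$$

Call $i$ bad for $B$ if the last term exceeds $t$. Cover the traceless symmetric matrices of norm at most $\Gamma$ by a net of mesh $t/(2\sqrt N)$ and size at most $(C\Gamma\sqrt N/t)^{d^2}$.

Suppose some $B$ has $2d^2$ bad indices, and let $B'$ be its nearest net point. We can greedily list $d^2$ pairs $(i,i')$ with $|\langle B'a_i,a_{i'}\rangle|>t/(2\sqrt N)$, such that each $i$ is absent from all earlier pairs.

Fix $B'$ and such a list. Given the earlier pairs, each inequality has probability at most $\pi=2e^{-cdt^2/(N\Gamma^2)}$, by concentration on the sphere. When $i=i'$, this uses $\operatorname{tr}B'=0$. The total probability is at most $(C\Gamma\sqrt N\,t^{-1}D^2\pi)^{d^2}<0.1$.

*Sparse+low-rank sets.* Let $G$ be a standard Gaussian $n\times n$ matrix. We claim that, for an absolute $c_0>0$,

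$$\Pr\big[\operatorname{dist}(G,\Sigma-\Sigma)<c_0\|G\|_F\big]\le e^{-cd}.\tag{13}$$

Except with exponentially small probability, $\|G\|_F\le2n$ and at most $d/100$ entries of $G$ have magnitude below a small absolute constant. For small $c_0$, the event in (13) then forces $\operatorname{sign}G$ to agree, outside $(2\rho+0.02)d$ entries, with the signs of a matrix of rank at most $2\rho n$.

By Warren (1968), $d$ quadratic polynomials in $\ell\le d$ variables have at most $(8ed/\ell)^\ell$ sign patterns without zeros. Here $\ell\le4\rho d$, and zeros can be removed by perturbing the factors. For small $\rho$, a union bound over these patterns proves (13).

Put $t'=c_0t/9$ and $m=\lceil4N/t'^2\rceil$. By Maurey's sampling argument, each $p\in2K$ is within $t'$ of an average of $m$ points $\pm2\sqrt Na_i$. There are at most $(2D)^m$ such averages, and each has a rotation-invariant law. So by (13), with probability at least $0.9$,

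$$\operatorname{dist}(p,\Sigma-\Sigma)\ge c_0\|p\|-2t'\qquad\text{for all }p\in2K.\tag{14}$$

Given $\mathcal A=x_0+\Sigma$, choose $x_1\in\mathcal A$ whose distance to $K$ is within $t'$ of the infimum. For $x\in\mathcal A$, let $p$ and $p_1$ be the points of $K$ nearest to $x$ and $x_1$. Since $x-x_1\in\Sigma-\Sigma$, inequality (14) gives

$$c_0\|p-p_1\|\le2\operatorname{dist}(x,K)+3t'.$$

Thus $\|x-p_1\|\le\Gamma\operatorname{dist}(x,K)+t/3$.

Write $p_1=\sum_ic_ia_i$ with $\sum_i|c_i|\le\sqrt N$. Then $|\langle a_i,p_1\rangle|\le|c_i|+t/3$, and $|c_i|\le t/3$ for all but $3\sqrt N/t\le2d^2$ indices. These indices satisfy (12). □

### C.3 Proof of Theorem 4.3(b) and (c)

Set

$$N=\lfloor(257\Gamma r)^{-2/3}\rfloor,\qquad\gamma=\frac1{10N^{3/2}},\qquad S=41\Gamma N,\qquad\lambda=\frac\gamma{16\Gamma}.$$

We may assume $N\ge1$. Take the dictionary of Lemma C.1 with $t=\gamma/8$. Draw $v_1,\dots,v_N$ from it independently and uniformly. They are distinct with probability at least $0.99$. Define

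$$f_s(x)=\max\Big\{\max_{j\le s}\big(\langle v_j,x\rangle-j\gamma\big),\ \ S\operatorname{dist}(x,K)-\tfrac1{\sqrt N},\ \ \|x\|-1\Big\}.$$

The point $-\sum_jv_j/(2\sqrt N)$ lies in $K$. When the $v_j$ are distinct, it shows that $\min f_N\le-0.4/\sqrt N$. The last term of $f_N$ then keeps all minimizers in the unit ball.

*Later directions are invisible.* Suppose (12) holds on $\mathcal A$ for each of $v_s,\dots,v_N$. Let $x$ be within distance $\lambda$ of $\mathcal A$, and put $\delta=\operatorname{dist}(x,K)$. Then $|\langle v_j,x\rangle|\le\Gamma\delta+\gamma/4$ for $j\ge s$. There are two cases.

- If $\delta\le\gamma/(4\Gamma)$, these inner products are at most $\gamma/2$ in magnitude. So term $s$ dominates every term $j>s$.
- Otherwise $S\delta-1/\sqrt N\ge\Gamma\delta$. So the wall is nonnegative and dominates every term $j\ge s$.

In both cases,

$$f_N(x)=f_s(x)\ge-0.15/\sqrt N.\tag{15}$$

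*Smoothing and scaling.* Define

$$G_s(x)=5\varepsilon\sqrt N\,\min_{x'}\Big\{f_s(x')+\frac S\lambda\|x-x'\|^2\Big\},$$

and give every client $F_i=G_N$. This function is convex and has the same minimizers as $f_N$. Its Lipschitz constant is at most $205\varepsilon\Gamma N^{3/2}\le1$. Its smoothness constant is at most $65600\,\varepsilon\Gamma^2N^3\le\beta$.

Since $f_s$ is $S$-Lipschitz, the minimizing $x'$ lies within $\lambda/2$ of $x$. By (15), $G_N$ and $G_s$ therefore have the same values and gradients on $\mathcal A$. Moreover, every point of $\mathcal A$ is suboptimal for $G_N$ by at least $1.25\varepsilon$.

*One direction per round.* Suppose $T<N$, and run the algorithm with round $s$ answered by $G_s$. Regard its output as a zero-dimensional job of round $T+1$.

The sets chosen in round $s$ are independent of $v_s,\dots,v_N$. For each such set, each of these vectors violates (12) with probability at most $2d^2/D=1/(100(M+1)N)$. So with probability at least $0.99$, no violation occurs. The run then coincides with the true run on $G_N$. If the $v_j$ are also distinct, its output is not $\varepsilon$-optimal.

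The algorithm thus fails on a valid instance with probability at least $0.98$, so success requires $T\ge N$. □
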